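# The On-Line Quota Traveling Salesman Problem with Extra Salesmen

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the On-Line Quota Traveling Salesman Problem, weighted requests appear over time, and a salesman must collect a given quota and return home as early as possible. In general metric spaces the best deterministic competitive ratio is 2. We ask how much is gained when $k$ on-line salesmen pool their sales against a single off-line salesman. In the worst case a second salesman gains nothing: the best deterministic ratio is still 2. With three salesmen it lies between 1.931 and 1.937. As $k$ grows it is $3/2+\Theta(1/k)$, where the upper bound is achieved in polynomial time and the lower bound holds even with randomization. The ordinary homing On-Line TSP behaves differently. There, with no limit on computation, a constant number of salesmen achieve the optimal ratio $3/2$ exactly.

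## 1 Introduction

Suppose that a firm has a sales target and learns of its customers only as they call. A competitor knows all the calls in advance, but employs only one salesman. How many salesmen must the firm hire before the extra staff starts to make up for its ignorance?

With one salesman on each side, this is the On-Line Quota Traveling Salesman Problem (OL-QTSP) of Ausiello, Demange, Laura and Paschos [2]. They proved that the best deterministic ratio is 2 in general metric spaces, and already on the line. They also obtained ratio $3/2$ on the halfline, and in every space when one request suffices. Further single-salesman variants were studied in [1, 13].

Several salesmen have been considered for the On-Line TSP (OL-TSP) [3], in which every request must be served. For the homing version, Jaillet and Wagner [9] gave an optimal 2-competitive algorithm for equal fleets and studied several forms of resource augmentation. For the version without return, Bonifaci and Stougie [6] showed that $k$ salesmen against one achieve ratio $1+\sqrt{1+2^{1-k}}$. This approaches the limit 2 of that version exponentially fast. We know of no work on extra salesmen in the presence of a quota.

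One might expect a second salesman to help at once: the first could leave early, while the second stays home for late customers. The obstacle is that the quota may be completed at any moment, and different moments may call for unrelated tours. To beat ratio 2, a fleet must keep starting tours that it will probably abandon.

Let $\rho_k$ be the infimum of the ratios that $k$ deterministic salesmen can guarantee in all metric spaces. We prove the following bounds; the first column is from [2].

| $k$ | 1 | 2 | 3 | 4 | 5 | $k\to\infty$ |
|---|---|---|---|---|---|---|
| $\rho_k\ge$ | 2 | 2 | 1.931 | 1.847 | 1.789 | $\frac32+\frac{3\ln 3-o(1)}{2k}$ |
| $\rho_k\le$ | 2 | 2 | 1.937 | 1.874 | 1.830 | $\frac32+O(\frac1k)$ |

In Section 2 we prove the lower bounds, on a star with infinitely many rays, and give the algorithm for small fleets. We also show that two salesmen do beat 2 when the quota equals the total weight. In Section 3 we give a polynomial time algorithm for large fleets; our other algorithms solve NP-hard subproblems exactly. In Section 4 we show that 84 salesmen are $3/2$-competitive for the homing OL-TSP. Section 5 lists open problems.

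### 1.1 Statement of the problem

Let $M$ be a metric space with origin $O$. We assume throughout that any two points are joined by a shortest path, on which a salesman may stop or turn back. A request $q$ has a release time $t_q\ge0$, a position, and a positive integer weight. Its distance from $O$ is its *height* $|q|$. Release times may coincide.

The on-line algorithm knows $M$ and the quota $Q$, and learns of each request at its release time. It moves $k$ salesmen, who start at $O$ and have speed at most 1. A request is served when some salesman visits it at or after its release, and its weight counts once. On a sequence $\sigma$ of total weight at least $Q$, the cost $Z^{OL}(\sigma)$ is the first time at which weight at least $Q$ has been served and all salesmen are at $O$.

We write $Z^*(\sigma)$, or $Z^*$, for the cost of an optimal off-line solution OPT with **one** salesman. An algorithm is $\rho$-competitive if $Z^{OL}\le\rho Z^*$ on every sequence. For randomized algorithms we use the expected cost and an oblivious adversary. The case $Z^*=0$ is trivial and is ignored.

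We use two simple facts. First, if a schedule serves $q$ at time $\tau_q$ and is back at $O$ by time $Z$, then
$$\max\{t_q,|q|\}\le\tau_q\le Z-|q|,\qquad\text{and so}\quad |q|\le Z/2. \tag{1}$$
Second, an on-line algorithm can recognize the time $Z^*$ when it comes. It is the first time $t$ at which the released requests admit an off-line solution of cost at most $t$.

## 2 General metric spaces

### 2.1 Lower bounds

The *star* consists of countably many halflines, called rays, joined at $O$. Fix $\gamma>1$ and an integer $N$. Let $Q=2^{N+1}$ and $z_j=\gamma^j$ for $0\le j\le N$.

The sequence $\sigma$ consists of requests $q_0,\dots,q_N$. Request $q_j$ has weight $2^j$ and is released at time $z_j/2$, at height $z_j/2$, on a ray $R_j$. We call the rays *fresh* if they are distinct and, for each $j$, no salesman is in $R_j\setminus\{O\}$ at time $z_j/2$. Against a deterministic algorithm, fresh rays can be chosen one after another.

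The total weight of $\sigma$ is less than $Q$. As in the proof of the speed constraint in [2], the adversary threatens to supply the missing weight at the origin. Let $\sigma_j$ consist of the requests of $\sigma$ released by time $z_j$, together with a request of weight $Q-2^j$ at $O$ at time $z_j$. Serving $q_j$ and returning shows that $Z^*(\sigma_j)\le z_j$. Up to time $z_j$, the algorithm moves on $\sigma_j$ exactly as it does on $\sigma$.

The next lemma bounds how many of these threats a fleet can meet. Define the *spread* of a nonempty set $I$ of indices as $z_{\max I}/z_{\min I}$.

**Lemma 1.** *Let $3/2\le\rho<2$, and suppose the rays are fresh for a deterministic algorithm with $k$ salesmen. Then the indices $j$ with $Z^{OL}(\sigma_j)\le\rho z_j$ can be partitioned into groups whose spreads $x_1,x_2,\dots$ lie in $[1,2\rho/3]$ and satisfy*
$$\sum_e\ln\varphi(x_e)\le k\ln(4\gamma^N),\qquad\text{where}\quad\varphi(x)=\frac{(3-\rho)x}{\rho-x}.$$

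*Proof.* Take such an index $j$. The request at the origin and $q_0,\dots,q_{j-1}$ have total weight $Q-1$. So on $\sigma_j$ some salesman serves a request $q_i$ with $i\ge j$ and is home by time $\rho z_j$. By freshness, he serves it no earlier than $z_i\ge z_j$.

Let $y$ be his height at time $z_j$ if he is then on $R_i$, and let $y=0$ otherwise. He needs at least $z_i-y$ more time, so
$$y\ge z_i-(\rho-1)z_j>0.$$
He is in the same position at time $z_j$ in the run on $\sigma$, which we consider from now on.

An *excursion* of a salesman is a maximal open time interval during which he is away from $O$. It takes place on a single ray. Assign $j$ to the excursion of the above salesman that contains the time $z_j$. Its start $s$ and its end $s'$, which may be infinite, satisfy
$$z_i/2\le s\le z_j-y\le\rho z_j-z_i,\qquad s'\ge z_j+y\ge(3-\rho)z_j. \tag{2}$$

Group the indices by excursion. Since the rays are distinct, all indices in a group have the same $i$. Consider a group with least index $j$ and spread $x$, so that $z_i\ge xz_j$. The first part of (2) gives
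$$xz_j/2\le s\le(\rho-x)z_j,$$
and hence $x\le2\rho/3$. The second part, applied to the greatest index, gives $s'\ge(3-\rho)xz_j$.

The excursion therefore contains the interval $\big((\rho-x)z_j,\,(3-\rho)xz_j\big)$. This interval lies in $[1/2,2z_N]$, and the integral of $dt/t$ over it is $\ln\varphi(x)$. At most $k$ excursions are in progress at any time, so summing over the groups proves the lemma. □

Let $\lambda_k>3/2$ be the unique positive solution of
$$(2\lambda/3)^k=6-2\lambda.$$

**Theorem 1.** *On the star, no deterministic algorithm with $k$ salesmen is $\rho$-competitive with $\rho<\min\{2,\lambda_k\}$. In particular, $\rho_2=2$.*

*Proof.* Suppose there is such an algorithm; we may assume $\rho\ge3/2$. We first show that $\varphi(x)>x^k$ on $[1,2\rho/3]$, or equivalently that
$$x^{k-1}(\rho-x)<3-\rho.$$
The derivative of the left side has the sign of $(k-1)\rho-kx$. For $k\le2$ the maximum is thus at $x=1$, where the value is $\rho-1<3-\rho$. For $k\ge3$ it is at $x=2\rho/3$, where the value is $(2\rho/3)^k/2$. This is less than $3-\rho$ because $\rho<\lambda_k$.

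By compactness, there is $\gamma>1$ such that $\varphi(x)\ge(\gamma^2x)^k$ on the whole interval. Use this $\gamma$ and fresh rays, and put $G=\log_\gamma(4/3)$. A group of spread $\gamma^g$ has $n\le g+1\le G+1$ members, so
$$\ln\varphi(\gamma^g)\ge k(g+2)\ln\gamma\ge kn\,\frac{G+2}{G+1}\ln\gamma.$$
All $N+1$ indices belong to groups, and Lemma 1 gives
$$\frac{G+2}{G+1}(N+1)\le N+\log_\gamma4.$$
This is false for large $N$.

Finally, $\lambda_2>2$ because $(4/3)^2<2$, and ratio 2 is achieved by one salesman [2]. Hence $\rho_2=2$. □

Substitution gives $\lambda_3>1.931$, $\lambda_4>1.847$ and $\lambda_5>1.789$. From $\lambda_k=\frac32(6-2\lambda_k)^{1/k}$ we also get $\lambda_k=\frac32+\frac{3\ln3}{2k}+O(k^{-2})$. Randomization cannot improve this order of convergence.

**Theorem 2.** *On the star, no randomized algorithm with $k$ salesmen is $\left(\frac32+\frac1{32k}\right)$-competitive.*

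*Proof.* Suppose there is one. Put $\varepsilon=1/(32k)$, $\rho=3/2+8\varepsilon$ and $\gamma=1+6\varepsilon$. Choose the $R_j$ independently and uniformly among $m$ rays. Freshness fails with probability at most $(N+1)(N+k)/m$, and we choose $m$ to make this at most $\varepsilon/2$.

Let $X_j=Z^{OL}(\sigma_j)/z_j$. Then $X_j\ge0$ and $\mathbb E X_j\le3/2+\varepsilon$, so
$$\mathbb E[X_j-3/2\mid\text{fresh}]\le\frac{\varepsilon+3\varepsilon/4}{1-\varepsilon/2}\le4\varepsilon.$$
When the rays are fresh, $X_j\ge3/2$, since some $q_i$ with $i\ge j$ must be served at time $z_i$ or later. Hence there is an outcome of the coins and rays in which the rays are fresh and at least half of the indices satisfy $X_j\le\rho$.

Apply Lemma 1 to this outcome. Since $\gamma>2\rho/3$, every group is a singleton. Since $\rho\le7/4$, each contributes $\ln\varphi(1)\ge\ln(5/3)>1/2$. Thus
$$(N+1)/4\le k\ln4+6k\varepsilon N=k\ln4+3N/16,$$
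which is false for large $N$. □

Both theorems also hold for unit weights: replace a request of weight $w$ by $w$ coincident requests.

### 2.2 An algorithm that beats 2 with three salesmen

The salesmen take turns starting tours of maximum weight and geometrically growing length. Such tours are familiar from latency problems [5, 11]. Here, however, only the beginning of each tour is normally traveled. The salesman then backs out at reduced speed, keeping just enough of a lead to finish in time should the quota become reachable. This is another use of the "slow is good" principle of [2].

Fix $1/2\le\theta<1$ and $1+\theta<\rho<2$. Put $\beta=\rho/(1+\theta)$, and now let $z_j=\beta^j$ for $j\in\mathbb Z$.

**Algorithm 1 (Go and Slowly Retreat (GaSR))** *Trip $j$ belongs to salesman $j\bmod k$. At time $\theta z_j$ he chooses a closed tour $T_j$ from $O$, of length at most $z_j$, that visits the greatest weight of requests released so far, served or not. Among such tours he takes a shortest one. At each time $t\in[\theta z_j,(3-\rho)z_j]$ he is at distance*
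$$x_j(t)=\min\{\,t-\theta z_j,\ \ z_j-(\rho-1)t,\ \ (3-\rho)z_j-t\,\}$$
*along $T_j$, where positions beyond the end of the tour mean $O$.*

*At time $Z^*$ this rotation stops. Let $z_{j-1}<Z^*\le z_j$, and compute OPT. The salesman of trip $j$ completes $T_j$. The salesman of trip $j-1$ goes home, and then makes a shortest tour through the requests served by OPT that were released after time $\theta z_j$. All others go home.*

The function $x_j$ is nonnegative and 1-Lipschitz, and it vanishes at both ends of its interval. For all sufficiently small $j$ the tour $T_j$ is trivial, so only finitely many trips involve movement.

**Theorem 3.** *Let $k\ge3$ and $u=(3-\rho)/\beta$. If*
$$\theta\beta^k\ge3-\rho\qquad\text{and}\qquad3-2\theta+|1-u|\le\rho, \tag{3}$$
*then GaSR with $k$ salesmen is $\rho$-competitive in every metric space.*

*Proof.* The first condition says that trip $j$ ends no later than trip $j+k$ starts, so the rotation is feasible.

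Write $Z=Z^*$ and $z=z_j$, where $z/\beta<Z\le z$. Since $\theta\beta<1$, trip $j$ has started by time $Z$. Split the requests served by OPT into the set $S_1$ of those released by time $\theta z$ and the set $S_2$ of the others. The route of OPT has length at most $z$, so the requests counted when $T_j$ was chosen weigh at least as much as $S_1$. None of them is in $S_2$. The algorithm therefore meets the quota, and it remains to bound the return times.

On $[z/\beta,z]$ the middle term in the definition of $x_j$ is the least. The salesman of trip $j$ is therefore home by time $Z+z-x_j(Z)=\rho Z$.

Trip $j-1$ is scheduled to end at $O$ at time $uz$. So at time $Z$ its salesman is within $|Z-uz|$ of $O$, even if he has begun another trip. OPT serves $S_2$ along a path of length at most $Z-\theta z$ that ends at $O$. This salesman is therefore done by time
$$Z+|Z-uz|+2(Z-\theta z).$$
This expression minus $\rho Z$ is increasing in $Z$, because $3-\rho>1$. At $Z=z$ the difference is nonpositive by the second condition in (3).

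Finally, consider any other salesman who is on some trip $i$ at time $Z$. If $Z\le z_i$, then $x_i(Z)\le(1-\theta)Z$. If $Z>z_i$, then $x_i(Z)\le(2-\rho)Z$. Both bounds are at most $Z/2$, so he is home by time $3Z/2\le\rho Z$. □

**Corollary 1.** *We have $\rho_3\le1.937$, $\rho_4\le1.874$ and $\rho_5\le1.830$.*

*Proof.* Take $\theta=3/5$ and the stated values of $\rho$. Then $\theta\beta^k$ exceeds $1.064$, $1.129$ and $1.174$, respectively. The quantity $3-2\theta+|1-u|$ is below $1.922$, $1.839$ and $1.823$, respectively. So (3) holds. □

### 2.3 A particular case

Theorem 1 relies on requests that OPT leaves unserved. If there are none, a second salesman does help.

**Algorithm 2 (Travel Together and Split (TTaS))** *The two salesmen keep a target, initially $O$. A new request becomes the target if its height is more than twice that of the current target. When this happens they return to $O$, follow a shortest path to the new target, and wait there. At time $Z^*$ they finish in the fastest possible way.*

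**Theorem 4.** *In every metric space, TTaS is $15/8$-competitive on sequences of total weight exactly $Q$.*

*Proof.* OPT serves all requests, so all are known at time $Z=Z^*$. Let $q$ be a request of greatest height $D$, where we may assume $D>0$. Once $q$ has been processed, the target has height at least $D/2$ and never changes again. By (1), the final target $f$ thus satisfies $t_f\le t_q\le Z-D$.

The salesmen are never farther from $O$ than their current target. At time $t_f$ they are therefore within $|f|/2\le D/2$ of $O$, and they leave $O$ for $f$ by time $Z-D/2$. At time $Z$ they are on a shortest path from $O$ to $f$, at some height $y\ge D/2$. They now have two options.

They can continue to $f$ and follow the route of OPT in opposite directions. By (1) this takes at most
$$|f|-y+\max\{\tau_f,Z-\tau_f\}\le Z-y.$$

Alternatively, they can go home. One then serves the requests that OPT serves by time $Z/2$, and the other serves the rest. This takes at most $y+Z/2+D\le Z/2+3y$.

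The better option takes at most $\frac34(Z-y)+\frac14(Z/2+3y)=7Z/8$. □

## 3 Large fleets in polynomial time

The second condition in (3) forces $\rho>5/3$, so large fleets need another algorithm. We divide the requests into disjoint cells by height and release time, and collect in each cell at least as much as OPT does. Only heights close to $Z^*/2$ need small cells, and each larger cell can be shared by many possible values of $Z^*$. A similar dyadic grouping by height was used off-line by Nagarajan and Ravi [12]. Cutting a tour into pieces is a classical device [7].

In this section, distances and release times are rational and all numbers are given in binary. We use the following known result, due to Garg [8] for unit weights and extended to general weights by Johnson, Minkoff and Phillips [10]. For some constant $c$, given a finite metric with vertex weights and a feasible quota, one can find in polynomial time a tree that meets the quota and has at most $c$ times the minimum length of such a tree. Put $m=\lfloor40c\rfloor+1$.

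**Lemma 2.** *Given a set $P$ of requests and $x>0$, one can find in polynomial time at most $m$ paths, each of length at most $x$ and with both ends in $P$, with the following property. The requests of $P$ that they visit weigh at least as much as any subset of $P$ lying on a path of length at most $20x$.*

*Proof.* Let $w$ be the greatest weight of such a subset. Call an integer quota successful if the tree algorithm returns a tree of length at most $20cx$. Every quota up to $w$ is successful, and quotas above the total weight are not. Binary search finds a successful $v$ such that $v+1$ is unsuccessful, and then $v\ge w$. Double the tree found for $v$, and shortcut it to a path of length at most $40cx$. Group the vertices according to $\lfloor\ell/x\rfloor$, where $\ell$ is the position along this path. □

Requests at $O$ at time 0 are served at once and deducted from $Q$. Represent every other request $q$ by the point $(|q|,s_q)$ of the plane, where $s_q=\max\{t_q,|q|\}>0$.

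Fix $\delta=2^{-J}$ for an integer $J\ge1$. For $T=2^i$ with $i\in\mathbb Z$, a *$T$-cell* is a square $[a,a+x)\times[b,b+x)$ in which $x\in\{\delta T,2\delta T,4\delta T,\dots,T/2\}$, both $a$ and $b$ are multiples of $x$, and
$$0\le a\le T/2,\qquad a\le b\le\min\{T,\,a+20x\}.$$
There are $O(T/x)$ such cells of side $x$, and so $O(1/\delta)$ for each $T$. Cells belonging to different values of $T$ are treated as distinct.

The *departure time* of the cell is $\max\{b+2x,T/4\}$. Its *tours* are obtained by applying Lemma 2 to the requests released in it so far and joining both ends of each path to $O$. Each tour has length at most $2a+3x$.

For $t\in(T/2,T]$ we select cells as follows. Call a dyadic subinterval $[a,a+x)$ of $[0,T)$ with $x\ge\delta T$ *good* if $x=\delta T$ or $a+5x\le t/2$. The maximal good intervals partition $[0,T)$. Let $\mathcal C(t)$ consist of the squares $[a,a+x)\times[b,b+x)$ in which $[a,a+x)$ is a maximal good interval and $b$ is a multiple of $x$ with $a\le b\le t-a$.

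**Lemma 3.** *The members of $\mathcal C(t)$ are disjoint $T$-cells. Their tours, started at their departure times, end by time $(3/2+10\delta)t$. If $t\ge Z^*$, then every request served by OPT lies in one of these cells, and those in a cell of side $x$ lie on a path of length at most $20x$.*

*Proof.* Disjointness is immediate, and every member has $a\le t/2$. The interval $[0,T)$ is not good. So a maximal good interval has a parent $[a',a'+2x)$, with $a'\le a$, that is not good. This gives $a+10x>t/2$, that is,
$$t-2a<20x. \tag{4}$$
Hence $b\le t-a\le\min\{T,a+20x\}$, and the square is a $T$-cell.

Since $T/4<t/2\le t-a$, its departure time is at most $t-a+2x$. Its tours therefore end by time $t+a+5x$. If $x>\delta T$, this is at most $3t/2$ because the interval is good. Otherwise it is at most $3t/2+5\delta T\le(3/2+10\delta)t$.

Now let $t\ge Z^*$, and let OPT serve $q$ at time $\tau_q$. As $|q|\le t/2<T$, the height $|q|$ lies in a maximal good interval $[a,a+x)$. By (1),
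$$a\le s_q\le\tau_q\le t-a.$$
So $q$ lies in a member of $\mathcal C(t)$ over this interval. OPT serves all its requests of that cell during $[a,t-a]$, and (4) gives the last claim. □

**Algorithm 3 (Cells and Recall (CaR))** *For every $T$, each $T$-cell is given $m$ salesmen, who start its tours at its departure time.*

*At each multiple $t$ of $\delta T$ in $(T/2,T]$, the algorithm tests $\mathcal C(t)$. For cells that have departed it takes the tours already chosen. For the others it computes tours from the requests released so far. If together these tours meet the quota, it fixes them and carries them out at their scheduled times. In that case it cancels all other departures and tests, and recalls all other salesmen.*

**Theorem 5.** *There are constants $k_0$ and $C$ such that, for every $k\ge k_0$ and a suitable $\delta$, CaR uses at most $k$ salesmen and is $(3/2+C/k)$-competitive in every metric space. Its running time is polynomial in $k$ and the input length.*

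*Proof.* All tours of $T$-cells take place during $[T/4,9T/2]$. The salesmen used for $T$ are therefore free in time for $32T$, and five crews of $O(1/\delta)$ salesmen suffice.

By Lemmas 2 and 3, a test at a time $t\ge Z^*$ finds in every cell at least the weight that OPT collects there. The cells are disjoint, so the test succeeds. The first successful test thus occurs at some time $t\le(1+2\delta)Z^*$.

The selected tours end by time $(3/2+10\delta)t$. Consider a recalled salesman who departed at time $s$. His tour has length at most $2a+3x\le2s$, so he is within $\min\{t-s,s\}\le t/2$ of $O$. Hence
$$Z^{OL}\le(3/2+10\delta)(1+2\delta)Z^*.$$
For large $k$ we can take $\delta=\Theta(1/k)$, which gives the ratio.

All $T$-cells are empty when $2T\le\min_q s_q$. So only $O(1+\log(Z^*/\min_q s_q))$ values of $T$ need any computation. Each involves $O(1/\delta)$ cells and $O(1/\delta)$ tests. □

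Together with Theorems 1 and 2, this determines the rate of convergence.

**Corollary 2.** *In general metric spaces, the best competitive ratio with $k$ salesmen is $3/2+\Theta(1/k)$ as $k\to\infty$. This holds for deterministic algorithms, for randomized algorithms, and for deterministic polynomial time algorithms.*

## 4 Application to the homing OL-TSP

In the homing OL-TSP [3] all requests must be served, all salesmen must return, and the algorithm is not told which request is the last. In general metric spaces no deterministic fleet beats $3/2$: at time 1, release a request of height 1 on an unoccupied ray of the star. Bampis et al. [4] reach $3/2$ with one salesman who knows the request locations in advance. We show that a fixed number of extra salesmen can replace this knowledge.

As in Theorem 4, the key is that every request lies on the route of OPT, so a pair of salesmen can start from any request and travel in both directions.

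The *label* of $q$ is the off-line optimum for the requests released up to and including time $t_q$. Requests of label 0 are served at once. For $T=(5/4)^i$ with $i\in\mathbb Z$, *phase $T$* consists of the requests with label in $(4T/5,T]$. A request of this phase is *high* if its height is at least $T/3$, and *low* otherwise.

**Algorithm 4 (Anchor and Sweep (AaS))** *Each phase $T$ uses twelve salesmen.*

1. *At time $jT/15$, for $j=6,\dots,15$, one salesman starts a shortest closed tour through the released low requests of the phase that have not yet been assigned to a tour, if there are any.*
2. *Let $f$ be the first high request of the phase, if there is one. At time $\max\{t_f,T/3\}$ two salesmen leave for $f$. On arrival they compute an optimal off-line schedule, with release times, for the released high requests of the phase. One follows its route forward from $f$ to $O$. The other follows it backward to its first request and then goes straight home.*

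**Theorem 6.** *In every metric space, AaS uses at most 84 salesmen and is $3/2$-competitive for the homing OL-TSP against one off-line salesman.*

*Proof.* Consider a nonempty phase $T$, and let $Z$ be the label of its last request. Then $4T/5<Z\le\min\{T,Z^*\}$, and one schedule of cost $Z$ serves the whole phase. We show that AaS finishes the phase by time $3Z/2$.

All low requests are released by time $T$, so each is assigned to a tour. The tour with $j=6$ ends by time $2T/5+Z$. For $j>6$, the requests of the tour were released after time $(j-1)T/15$. They can be served by going to the first of them in the off-line schedule and following that schedule home. This tour therefore ends by time
$$\frac{jT}{15}+\frac T3+Z-\frac{(j-1)T}{15}=Z+\frac{2T}5.$$
In both cases the bound is less than $3Z/2$.

By (1), all high requests are released by time $2T/3$. The pair leaves at time $s=\max\{t_f,T/3\}$ and reaches $f$ at time $s+|f|\ge2T/3$, so it knows them all. The schedule it computes has cost at most $Z$. Let $\tau_q$ be its service times and $v$ its first request. Every high request is released no earlier than $f$ and has height at least $T/3$, so $\tau_q\ge s$ by (1). The forward salesman is home by time
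$$s+|f|+Z-\tau_f\le Z+|f|\le3Z/2.$$
Since $|f|+\tau_f\le Z$, the backward salesman is home by time
$$s+|f|+(\tau_f-\tau_v)+|v|\le Z+|v|\le3Z/2.$$

All movements of the phase take place during $[T/3,3T/2]$. As $(5/4)^7>9/2$, seven crews of twelve salesmen can handle the phases in rotation. □

## 5 Conclusions

For deterministic algorithms in general metric spaces, exactly three salesmen are needed to improve on ratio 2 for the OL-QTSP. Larger fleets approach $3/2$ at rate $\Theta(1/k)$ and never reach it. Both effects depend on the freedom to leave requests unserved. When the quota equals the total weight, two salesmen beat 2 and a constant number reach $3/2$.

We have not determined $\rho_k$ exactly for any $k\ge3$, and the constant in Theorem 5 is far larger than the one in the lower bound. It would also be interesting to find the smallest fleet that achieves $3/2$ for the homing OL-TSP, and the smallest that beats 2 for the OL-QTSP when the adversary also has several salesmen.
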